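# THE OVERLAP DISTRIBUTION OF THE HOPFIELD MODEL:

Claude

*Autonomous unpublished manuscript*

# A UNIFORM LARGE DEVIATION PRINCIPLE AT EVERY LOAD AND TEMPERATURE

**Abstract:** We consider the Hopfield model with $N$ spins and $M$ independent symmetric Bernoulli patterns, where $M/N\to\alpha\in(0,\infty)$. We determine to exponential order the Gibbs weight of the event that the full overlap vector lies in a ball of $\mathbb R^M$, up to an arbitrarily small change of the radius. The result holds almost surely, at every load and positive temperature, for every fixed positive radius, and simultaneously for all centres. The rate function is an explicit variational expression that depends on the patterns. It contains an Onsager term and a constraint interpolating between the de Almeida–Thouless condition and positivity of the entropy. We also obtain the Thouless–Anderson–Palmer formula for the free energy, under this constraint, at every load and positive temperature. The proofs use neither a Parisi formula nor ultrametricity.

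# I. Introduction

The natural order parameter of the Hopfield model [Ho] is the vector of overlaps between a spin configuration and the stored patterns. Its large deviations were found by Comets [Co] for finitely many patterns. Bovier and Gayrard [BG2] treated its finite dimensional marginals when $M/N\to0$. In [BG1] they turned to a small positive load $\alpha$ and asked for the exponential asymptotics of the weight of a ball in the whole overlap space. They approached this question through the random function

$$\Phi_{N,\beta}(z)=\frac12|z|^2-\frac1{\beta N}\sum_{i=1}^N\ln\cosh(\beta\,\xi_i\cdot z),\tag{1.1}$$

whose minima they located precisely. As they point out, this description has limited resolution: the large deviation lower bounds require a radius of at least $\sqrt{2\alpha}$.

Much has since been learned about the total free energy. The replica symmetric solution of Amit, Gutfreund and Sompolinsky [AGS] was proved in part of the phase diagram [T,BG3]. Recently Barra and Durante [BD] proved that the limit always exists. It was identified by Camilli, Contucci and Mingione [CCM] for Gaussian patterns, and by Ali, Boursier, Chen, Ho, Issa and Mourrat [A+] for Bernoulli patterns. The question of [BG1] asks for something different. The balls of interest, such as those around local minima or saddles, have centres that depend on the patterns. One therefore needs a formula valid for all centres at once, in a space of dimension proportional to $N$. The purpose of this paper is to give such a formula, without restriction on the load or the temperature.

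Let us fix the notation. Let $\xi$ be an $M\times N$ matrix of independent symmetric signs, with columns $\xi_i$. Throughout, $M/N\to\alpha\in(0,\infty)$. We write $x\cdot y$ and $|x|$ for the Euclidean product and norm. On $\mathbb R^N$ we also use $(x|y)=x\cdot y/N$ and $\|x\|^2=(x|x)$. The overlap vector of $x\in\mathbb R^N$ is $m_N(x)=\xi x/N$. Up to a factor $2^{-N}$, the quantity introduced in [BG1] is

$$Z_{N,\beta,\rho}(m)=\sum_{\sigma\in\{-1,1\}^N}e^{\beta N|m_N(\sigma)|^2/2}\,\mathbb 1_{\{|m_N(\sigma)-m|\le\rho\}}.\tag{1.2}$$

For $a\in[-1,1]$ let $S_a$ be a random sign with mean $a$, and let $H_a$ be its entropy. Let $I_a(\lambda)$ be the mutual information between $S_a$ and $\sqrt\lambda S_a+g$, where $g$ is an independent standard Gaussian. For a probability measure $\nu$ on $[-1,1]$ put

$$H(\nu)=\int H_a\,d\nu,\qquad v(\nu)=\int(1-a^2)\,d\nu,\qquad I_\nu(\lambda)=\int I_a(\lambda)\,d\nu .$$

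With $\psi(b)=\frac12(b-\ln(1+b))$, define for $t>0$ and $q\in[0,1]$

$$s(\nu,t)=H(\nu)-\alpha\psi(t-1),\qquad J_\nu(q)=\sup_{\lambda\ge0}\Big\{I_\nu(\lambda)-\frac\lambda2v(\nu)(1-q)\Big\}.\tag{1.3}$$

We call $(\nu,t)$ *admissible* if

$$\alpha\,\psi\big((t-1)q\big)\le J_\nu(q)\qquad\text{for all }q\in[0,1].\tag{1.4}$$

These definitions apply to $x\in[-1,1]^N$ through the empirical law of its coordinates. Let $\mathcal A_N$ be the set of admissible pairs $(x,t)$. It does not depend on the patterns.

One should think of $(x,t)$ as a cluster of $e^{Ns(x,t)}$ configurations with barycentre $x$, whose overlap vectors lie at squared distance $\alpha v(x)t$ from $m_N(x)$. Accordingly we set

$$F_{N,\beta,\rho}(m)=\sup\Big\{s(x,t)+\frac\beta2\big(|m_N(x)|^2+\alpha v(x)t\big)\ :\ (x,t)\in\mathcal A_N,\ \ |m_N(x)-m|^2+\alpha v(x)t\le\rho^2\Big\},\tag{1.5}$$

with $\sup\emptyset=\ln0=-\infty$. Our main results are the following.

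**Theorem 1:** *Let $\alpha>0$ and $0<\epsilon<B$. Almost surely, for all large $N$,*

$$F_{N,\beta,\rho-\epsilon}(m)-\epsilon\ \le\ \frac1N\ln Z_{N,\beta,\rho}(m)\ \le\ F_{N,\beta,\rho+\epsilon}(m)+\epsilon\tag{1.6}$$

*simultaneously for all $m\in\mathbb R^M$, $|\beta|\le B$ and $\epsilon\le\rho\le B$.*

For the full partition function the variable $t$ can be eliminated.

**Theorem 2:** *Let $\alpha,\beta,B>0$. Let $\mathcal P_N$ be the set of $x\in[-1,1]^N$ such that $\beta v(x)<1$ and $\big(x,(1-\beta v(x))^{-1}\big)$ is admissible. Almost surely, uniformly over $h\in\mathbb R^N$ with $\|h\|\le B$,*

$$\frac1N\ln\sum_\sigma e^{\beta N|m_N(\sigma)|^2/2+h\cdot\sigma}=\sup_{x\in\mathcal P_N}\Big\{\frac\beta2|m_N(x)|^2+(h|x)+H(x)-\frac\alpha2\ln\big(1-\beta v(x)\big)\Big\}+o(1).\tag{1.7}$$

At small load, Theorem 1 gives lower bounds far below the scale $\sqrt\alpha$. Let $S_N(m)=\sup\{H(x):m_N(x)=m\}$.

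**Theorem 3:** *For every $\epsilon\in(0,1)$ there is $\alpha_0>0$ such that the following holds for $0<\alpha\le\alpha_0$.*

*(i) Every pair $(x,t)$ with $t\le1$ and $s(x,t)\ge\epsilon$ is admissible.*

*(ii) Let $\delta>0$. Almost surely, for all large $N$, all $m\in\mathbb R^M$ and all $0\le\theta\le S_N(m)-\epsilon$, at least $e^{N(S_N(m)-\theta-\delta)}$ configurations satisfy $|m_N(\sigma)-m|\le e^{-\theta/\alpha}$.*

**Remark:** At $q=1$, condition (1.4) reads $s\ge0$. In particular, admissible values of $t$ lie in a compact subset of $(0,\infty)$ depending only on $\alpha$. For $t=(1-\beta v)^{-1}$, the limit $q\downarrow0$ gives, by (3.2) below, $\alpha\beta^2\int(1-a^2)^2d\nu\le(1-\beta v)^2$. This is the de Almeida–Thouless condition of [AGS], the analogue of Plefka's condition [P]. Some constraint is needed in (1.7), since for $\beta>1$ the functional is unbounded.

**Remark:** The value $t=1$ is always admissible. If one keeps only this value and neglects the terms $\alpha v(x)$, one is led back to (1.1), because $\max_x\{\frac\beta2|m_N(x)|^2+H(x)\}=\ln2-\beta\min\Phi_{N,\beta}$. Clusters with $t=1$ have radius $\sqrt{\alpha v}$, which explains the resolution in [BG1]. Like $\Phi_{N,\beta}$, the function (1.5) is random. We do not solve the optimization problem in it, and we do not treat radii that vanish with $N$.

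The functional in (1.7) is the Hopfield version of the free energy of Thouless, Anderson and Palmer [TAP], known in physics (see [NT,Me]). For Gaussian mixed $p$-spin models, representations of this kind at all temperatures were proved by Chen and Panchenko [CP], Subag [S], and Chen, Panchenko and Subag [CPS]. These are the closest earlier results, and they draw on the Parisi theory. To our knowledge neither (1.6) nor (1.7) was known.

From [S,CPS] we borrow the idea that the free energy of many nearly orthogonal replicas concentrates well enough for a union bound over their centre. The Parisi theory is replaced by two observations. First, a small linear tilt makes any measure on the cube sub-Gaussian; this is close in spirit to the decompositions of Eldan [E]. Second, for a system with a transitive symmetry, a logarithmic Sobolev inequality bounds the gap between annealed and quenched free energy by the overlap of two replicas.

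The paper is organized as follows. Section 2 compares Bernoulli and Gaussian patterns, uniformly over systems of many replicas. Section 3 shows that (1.4) describes exactly when a Gaussian cluster has its annealed size. Section 4 is the central part and proves a uniform Laplace principle. Section 5 deduces the three theorems. An appendix computes a relative entropy used in Section 3.

## 2. A uniform comparison with Gaussian patterns

Let $G$ be an auxiliary $M\times N$ matrix of independent standard Gaussians. By the usual net argument there is $\Lambda=\Lambda(\alpha)\ge1$ such that, for large $N$, each of $\|\xi\|_{op}$ and $\|G\|_{op}$ exceeds $\Lambda\sqrt N$ with probability at most $e^{-N}$. Thus, almost surely, $|m_N(x)|\le\Lambda\|x\|$ for all $x$ and all large $N$.

Let $y\in([-1,1]\cap k^{-1}\mathbb Z)^N$, and let $\Gamma_y$ be the group of permutations of the sites that fix $y$. It acts on $k$-tuples $(\sigma^1,\dots,\sigma^k)$ of configurations. An orbit is determined by the number of times each word of $\{-1,1\}^k$ occurs in each level set of $y$. So there are at most $N^{C_k}$ orbits.

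We identify a tuple with the $N\times k$ matrix $T$ whose columns are $\tau^a=\sigma^a-y$. The Gram matrix $Q=T^tT/N$ is constant on an orbit. An orbit $\mathcal D$ with $\|Q\|_{op}\le4$ is called a *$k$-cell with base $y$*. For large $N$ there are at most $(2k+2)^N$ such cells in total. In a cell, $\sum_a(\tau^a|w)^2\le4\|w\|^2$ for every $w$, so that

$$\frac1k\sum_{a=1}^k|(\tau^a|w)|\le\frac{2\|w\|}{\sqrt k}.\tag{2.1}$$

For a continuous $U:[0,\infty)\to\mathbb R$ of at most linear growth and an $M\times N$ matrix $A$, put

$$P_A(\mathcal D,U)=\frac1{kN}\ln\sum_{T\in\mathcal D}\exp\Big(N\sum_{a=1}^kU\big(|A\tau^a/N|^2\big)\Big),\qquad p(\mathcal D,U)=\mathbb E\,P_G(\mathcal D,U).$$

Universality can fail when a replica condenses on a pattern. Given $C_0$, we therefore call $\tau$ *flat* if $\|\tau-\tau'\|\le1/k$ for some $\tau'$ with $N\sum_\mu m_N^\mu(\tau')^4\le C_0$. Let $\mathcal D^\flat$ be the set of $T\in\mathcal D$ all of whose columns are flat.

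**Proposition 2.1:** *There is an event $\Omega_0$ of probability one on which $\|\xi\|_{op}\le\Lambda\sqrt N$ for large $N$, and on which the following holds. For all $U$, $C_0$ and $\epsilon>0$ there is $k_0$ such that, for each $k\ge k_0$, all large $N$ and all $k$-cells $\mathcal D$,*

$$P_\xi(\mathcal D^\flat,U)-\epsilon\le p(\mathcal D,U)\le P_\xi(\mathcal D,U)+\epsilon.\tag{2.2}$$

**Proof:** Up to a uniform $o(1)$, only the values of $U$ on $[0,4\Lambda^2]$ matter. It is thus enough to treat a countable family of smooth, compactly supported $U$. Fix one, and let $K\ge1$ bound $|U'|$. For an integer $L$ let $\chi(u)=Lu^2/(L+u^2)$, and for $z\in\mathbb R^M$ set

$$\operatorname{tail}(z)=\sum_\mu\big(z_\mu^2-\chi(z_\mu)\big),\qquad W(z)=NU\Big(\frac1N\sum_\mu\chi(z_\mu)\Big)-K\operatorname{tail}(z).$$

Then

$$0\le NU(|z|^2/N)-W(z)\le2K\operatorname{tail}(z)\le\frac{2K}L\sum_\mu z_\mu^4 .\tag{2.3}$$

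Moreover $|\partial_\mu W|\le C|z_\mu|$, and $\partial_\mu^2W$, $\partial_\mu^3W$ are bounded. In this proof $C$ may depend on $U,L,\alpha$, but not on $k$ or $\mathcal D$. Put

$$z^a=A\tau^a/\sqrt N,\qquad \mathcal H_T(A)=\sum_aW(z^a),\qquad Y(A)=\frac1k\ln\sum_{T\in\mathcal D}e^{\mathcal H_T(A)},$$

and write $\langle\cdot\rangle$ for the corresponding Gibbs average.

*Step 1: concentration.* Let $A$ be a sign matrix, let $A^j$ be $A$ with the entry $j=(\mu,i)$ flipped, and let $N\ge k$. We have

$$\partial_j\mathcal H_T=N^{-1/2}\sum_a\partial_\mu W(z^a)\tau_i^a,\qquad|\partial_j^2\mathcal H_T|\le Ck/N .$$

Since $\|Q\|_{op}\le4$, we also have $\sum_a(z^a_\mu)^2\le4N$ and $\sum_j(\partial_j\mathcal H_T)^2\le C\sum_a|z^a|^2$. Taylor's formula gives

$$|\mathcal H_T(A)-\mathcal H_T(A^j)|\le C\sqrt k,\qquad\sum_j\big(\mathcal H_T(A)-\mathcal H_T(A^j)\big)^2\le C\sum_a|z^a|^2+Ck^2.\tag{2.4}$$

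Choose $C_1$ so that $Y>-C_1N$ whenever $\|A\|_{op}\le\Lambda\sqrt N$, and let $\tilde Y=\max(Y,-C_1N)$. As $|Y|\le CN^2$ on sign matrices, $\mathbb E\tilde Y(\xi)-\mathbb EY(\xi)\to0$.

If $Y(A)>-C_1N$, the inequality $kY\le\langle\mathcal H_T\rangle+kN\ln2$ yields $\langle\sum_a|z^a|^2\rangle\le CkN$. By Jensen's inequality, $Y(A)-Y(A^j)\le k^{-1}\langle\mathcal H_T(A)-\mathcal H_T(A^j)\rangle$. Hence, for every sign matrix,

$$\sum_j\big(\tilde Y(A)-\tilde Y(A^j)\big)_+^2\le\frac{CN}k,\qquad|\tilde Y(A)-\tilde Y(A^j)|\le\frac C{\sqrt k}.$$

We now use the entropy method [BLM]. In the logarithmic Sobolev inequality of the cube, count each edge at the endpoint where $\tilde Y$ is larger. For $|\theta|\le\sqrt k$ this gives

$$\operatorname{Ent}(e^{\theta\tilde Y})\le C\theta^2(N/k)\,\mathbb Ee^{\theta\tilde Y}.$$

Herbst's argument, with $\theta=\pm\sqrt k$, then shows that

$$\mathbb P\big[|\tilde Y(\xi)-\mathbb E\tilde Y(\xi)|>\epsilon N\big]\le2e^{N(C-\epsilon\sqrt k)}.\tag{2.5}$$

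For large $k$ this remains summable after multiplication by the number of cells.

*Step 2: universality.* Fix $k$ and write $z_\mu=(z_\mu^a)_{a\le k}$. Differentiation gives $|\partial_j^3Y|\le C_kN^{-3/2}\langle1+|z_\mu|^3\rangle$. Let $\langle\cdot\rangle_0$ be the Gibbs average with row $\mu$ set to zero. Restoring this row changes $\mathcal H_T$ by $-K|z_\mu|^2+O(kKL)$. Therefore

$$\langle|z_\mu|^3\rangle\le C_k\frac{\langle|z_\mu|^3e^{-K|z_\mu|^2}\rangle_0}{\langle e^{-K|z_\mu|^2}\rangle_0}\le C_k\langle|z_\mu|^3\rangle_0,$$

because an increasing and a decreasing function of $|z_\mu|$ are negatively correlated.

The measure $\langle\cdot\rangle_0$ does not depend on row $\mu$. For fixed $T$, the contribution to $z_\mu$ of the entries other than $A_j$ has bounded third moment, for any mixture of sign and Gaussian entries. The entry $A_j$ contributes at most $2\sqrt{k/N}\,|A_j|$. So in Lindeberg's replacement scheme (see [Cha]) each of the $MN$ entries costs $O(N^{-3/2})$, and

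$$|\mathbb EY(\xi)-\mathbb EY(G)|\le C_k\sqrt N.\tag{2.6}$$

*Step 3: removing the truncation.* The Gibbs measure associated with $P_G(\mathcal D,U)$ is unchanged when $G$ is multiplied on the left by an orthogonal matrix. Averaging over this matrix replaces $\sum_\mu(z_\mu^a)^4$ by at most $3|z^a|^4/M$, and $|z^a|\le2\|G\|_{op}$. By (2.3) and Jensen's inequality,

$$p(\mathcal D,U)-C_\alpha K/L\le\mathbb EY(G)/N\le p(\mathcal D,U).\tag{2.7}$$

For $A=\xi$, (2.3) gives $Y/N\le P_\xi(\mathcal D,U)$. The derivative of $u^2-\chi(u)$ is at most $2|u|$ in modulus, so a flat column has $\operatorname{tail}(z)/N\le C_0/L+C_\alpha/k$. Hence

$$P_\xi(\mathcal D^\flat,U)\le Y/N+2K(C_0/L+C_\alpha/k).$$

Choose first $L$ and then $k_0$ large. The claim follows from (2.5)–(2.7) and the Borel–Cantelli lemma. ◇

## 3. Admissible pairs

We begin with elementary properties of (1.4). The posterior mean $a_\lambda$ of $S_a$ solves $da_\lambda=(1-a_\lambda^2)\,dB_\lambda$ for a Brownian motion $B$, and $I_a'(\lambda)=\frac12\mathbb E(1-a_\lambda^2)$ (see [GSV]). By Itô's formula, $I_a''=-\frac12\mathbb E(1-a_\lambda^2)^2$ and $I_a'''$ is bounded uniformly. By Dini's theorem, $I_a(\lambda)$ is continuous on $[-1,1]\times[0,\infty]$, with $I_a(\infty)=H_a$.

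If $v=v(\nu)>0$, put $\phi_\nu(\lambda)=\lambda/2-I_\nu(\lambda/v)$. This function is convex with slopes in $[0,\frac12]$, and

$$J_\nu(q)=\sup_{\lambda\ge0}\{\lambda q/2-\phi_\nu(\lambda)\}.\tag{3.1}$$

For $\lambda>0$ we have

$$0<\phi_\nu(\lambda)\le\frac{\lambda^2}{4v^2},\qquad\phi_\nu(\lambda)=\frac{\lambda^2}{4v^2}\int(1-a^2)^2d\nu+O(\lambda^3/v^3).\tag{3.2}$$

**Lemma 3.1:** *Let $\nu_N\to\nu$ weakly, with $v(\nu)>0$.*

*(i) If the pairs $(\nu_N,t_N)$ are admissible and $t_N\to t$, then $(\nu,t)$ is admissible.*

*(ii) Let $(\nu,1+b)$ be admissible and $0<\kappa<1$. Then, for large $N$, the pair $(\nu_N,1+\kappa'b)$ is admissible for all $\kappa'\in[0,\kappa]$.*

**Proof:** The functions $\phi_{\nu_N}$ converge to $\phi_\nu$ uniformly on $[0,\infty)$. With (3.1) this proves (i). By (3.2), also $\phi_{\nu_N}/\phi_\nu\to1$ uniformly on $(0,\infty)$. So eventually $\phi_{\nu_N}\le\phi_\nu/\kappa$, and then

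$$J_{\nu_N}(q)\ge\kappa^{-1}J_\nu(\kappa q)\ge\alpha\psi(\kappa bq)\ge\alpha\psi(\kappa'bq).\qquad ◇$$

A *slice* $\mathcal S$ is a nonempty set obtained by partitioning the sites into blocks and prescribing the sum of the spins in each block. Let $x_{\mathcal S}$ be its barycentre. Every $\sigma\in\mathcal S$ satisfies $\|\sigma-x_{\mathcal S}\|^2=v(x_{\mathcal S})$. Let $e_\sigma$ be the Euclidean unit vector in the direction of $\sigma-x_{\mathcal S}$.

For the rest of this section, $\mathcal S=\mathcal S_N$ is a deterministic sequence of slices with $o(N/\ln N)$ blocks, where $N$ may run along a subsequence. We assume that the empirical law of $x_{\mathcal S}$ tends to $\nu$, with $v(\nu)>0$. Then $\ln|\mathcal S|=NH(\nu)+o(N)$.

Fix $t=1+b>0$. Let $\ell(z)=t^{-1/2}e^{(1-1/t)z^2/2}$ be the density of $\mathcal N(0,t)$ with respect to $\mathcal N(0,1)$. Writing $g_\mu$ for the rows of $G$, set

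$$L_j=\frac1{|\mathcal S|}\sum_{\sigma\in\mathcal S}\prod_{\mu\le j}\ell(g_\mu\cdot e_\sigma).$$

The *planted* law $\mathbb P^*$ of $G$ has density $L_M$ with respect to $\mathbb P$. Under it, one draws $\sigma^*$ uniformly from $\mathcal S$, and then independent centred Gaussian rows with covariance $\mathbb 1+b\,e_{\sigma^*}e_{\sigma^*}^t$.

Under either law,

$$\ln L_M\text{ has variance }O(N),\text{ and deviates from its mean by }\epsilon N\text{ with probability }O(e^{-c(\epsilon)N}).\tag{3.3}$$

Indeed, by symmetry we may fix $\sigma^*$. Then $\ln L_M$ is a function of a standard Gaussian matrix $G_0$, with gradient of norm at most $C\|G_0\|_{op}$. The variance bound is Poincaré's inequality. The tail bound is Gaussian concentration for a Lipschitz extension from the convex set $\{\|G_0\|_{op}\le\Lambda\sqrt N\}$.

**Lemma 3.2:** $\displaystyle\lim_{N}\frac1N\mathbb E^*\ln L_M=\max_{q\in[0,1]}\{\alpha\psi(bq)-J_\nu(q)\}$.

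This is a variant of known formulas for spiked matrices and generalized linear models [Mi,B+]. Since we need both signs of $b$ and a prior that is not i.i.d., we prove it in the appendix. The use of a planted model to decide whether a free energy is annealed is also well known [CKPZ,Che].

Call $\sigma\in\mathcal S$ *$\delta$-typical* if $\big||Ge_\sigma|^2/M-t\big|\le\delta$.

**Proposition 3.3:** *(i) Suppose that, for some $\delta_N\to0$ and with $\mathbb P$-probability tending to one, at least $e^{N(s(\nu,t)-\delta_N)}$ configurations are $\delta_N$-typical. Then $(\nu,t)$ is admissible.*

*(ii) Suppose that $(\nu,t)$ is admissible, and fix $n$. Then, for some $\delta_N\to0$ and with $\mathbb P$-probability tending to one, there are at least $e^{nN(s(\nu,t)-\delta_N)}$ $n$-tuples of $\delta_N$-typical configurations with $|e_{\sigma^a}\cdot e_{\sigma^{a'}}|\le\delta_N$ for $a\ne a'$.*

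**Proof:** By Lemma 3.2, admissibility means that $\mathbb E^*\ln L_M=o(N)$. This is equivalent to

$$\mathbb E\ln L_M=o(N).\tag{3.4}$$

To see this, suppose that one of the two means is $o(N)$. Then some event $\{|\ln L_M|\le o(N)\}$ has probability at least $\frac12$ under the corresponding law. It thus has probability $e^{-o(N)}$ under the other law, and (3.3) forces the other mean to be $o(N)$.

(i) A $\delta_N$-typical configuration contributes $e^{-Ns(\nu,t)+o(N)}$ to $L_M$. So $L_M\ge e^{-o(N)}$ with high probability. Since $\mathbb E\ln L_M\le0$, (3.3) gives (3.4).

(ii) Let $\langle\cdot\rangle_j$ be the Gibbs average associated with $L_j$. Conditionally on the first $j$ rows, $L_{j+1}/L_j$ is the density of the mixture

$$\gamma_j=\big\langle\mathcal N(0,\mathbb 1+be_\sigma e_\sigma^t)\big\rangle_j$$

with respect to the standard Gaussian law $\gamma$. Thus (3.4) says that $\sum_{j<M}\mathbb E\,\mathrm{KL}(\gamma\|\gamma_j)=o(N)$. We can choose $j=M-o(N)$ for which the summand tends to zero. By Pinsker's inequality, $\|\gamma-\gamma_j\|_{TV}\to0$ in probability.

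For a unit vector $w$, the second moments of $g\cdot w$ under $\gamma_j$ and $\gamma$ differ by $b\langle(e_\sigma\cdot w)^2\rangle_j$, and the fourth moments are bounded. If $b\neq0$, it follows that, in probability,

$$\langle(e_\sigma\cdot e_{\sigma'})^2\rangle_j\le\|\langle e_\sigma e_\sigma^t\rangle_j\|_{op}\to0.\tag{3.5}$$

For $b=0$, (3.5) holds because the uniform measure on a slice has covariance at most $2\cdot\mathbb 1$.

We also have $\mathbb E\ln L_M\le\mathbb E\ln L_j\le0$. The proof of (3.3) applies to $L_j$, so $L_j=e^{o(N)}$ with high probability. Consider the configurations for which either $\sum_{\mu\le j}(g_\mu\cdot e_\sigma)^2$ or $|Ge_\sigma|^2$ differs from $tM$ by more than $\delta M$. By the tail bounds for $\chi^2$ variables, their expected contribution to $L_j$ is exponentially small.

Hence $\langle\cdot\rangle_j$ is asymptotically carried by $o(1)$-typical configurations, each of weight $e^{-Ns(\nu,t)+o(N)}$. Taking $n$ independent samples and using (3.5) proves (ii). ◇

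## 4. A uniform Laplace principle

For $h=(h_1,\dots,h_d)$ with $h_l\in\mathbb R^N$, write $(x|h)=((x|h_l))_{l\le d}$. The central result of the paper is the following.

**Theorem 4.1:** *On $\Omega_0$, for every continuous $\Psi:\mathbb R^{1+d}\to\mathbb R$ and every $B$, uniformly over $\|h_1\|,\dots,\|h_d\|\le B$,*

$$\frac1N\ln\sum_\sigma e^{N\Psi(|m_N(\sigma)|^2,\,(\sigma|h))}=\sup_{(x,t)\in\mathcal A_N}\Big\{s(x,t)+\Psi\big(|m_N(x)|^2+\alpha v(x)t,\,(x|h)\big)\Big\}+o(1).\tag{4.1}$$

Both sides involve $\Psi$ only on a fixed compact set, so we may assume that $\Psi$ is Lipschitz. We fix a realization in $\Omega_0$ and an arbitrary bounded sequence $h=h(N)$. From now on the only randomness in the disorder is that of $G$.

Write $\mathcal E(\sigma)=\Psi(|m_N(\sigma)|^2,(\sigma|h))$, and let $\mathcal L_N$ be the left side of (4.1). We pass to subsequences freely. The symbol $o_*(1)$ denotes a quantity that vanishes when first $N\to\infty$ and then $n\to\infty$.

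Both bounds use the following expansion. Let $x=x_N\in[-1,1]^N$ satisfy $|m_N(x)|^2\to r_0$ and $(x|h)\to c_0$. Put $w_0=\xi^tm_N(x)$, so that $\|w_0\|\le\Lambda^2$, and

$$\Delta(\sigma)=\sum_{w\in\{x,w_0,h_1,\dots,h_d\}}|(\sigma-x|w)|,\qquad U_1(r)=\Psi(r_0+r,c_0).$$

Since $|m_N(\sigma)|^2=|m_N(x)|^2+2(\sigma-x|w_0)+|m_N(\sigma-x)|^2$, we have

$$\big|\mathcal E(\sigma)-U_1(|m_N(\sigma-x)|^2)\big|\le C\Delta(\sigma)+o(1).\tag{4.2}$$

On a $k$-cell whose base satisfies $\|y-x\|\le1/k$, (2.1) therefore gives

$$\frac1k\sum_a\Big(\Delta(\sigma^a)+\big|\mathcal E(\sigma^a)-U_1(|m_N(\tau^a)|^2)\big|\Big)\le\frac C{\sqrt k}+o(1).\tag{4.3}$$

### 4.1. The lower bound

Here we take $\Psi$ compactly supported. Let $(x_N,t_N)\in\mathcal A_N$. We may assume that $r_0$ and $c_0$ exist, that $t_N\to t$, and that the empirical law of $x=x_N$ tends to $\nu$. Put $v=v(\nu)$. We must show that

$$\liminf\mathcal L_N\ge s(\nu,t)+U_1(\alpha vt).\tag{4.4}$$

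If $v=0$, then $s(\nu,t)\le0$, and the configuration nearest to $x$ satisfies $\|\sigma-x\|\to0$. This single term proves (4.4).

Let $v>0$. By Lemma 3.1, $(\nu,t)$ is admissible. Group the sites according to the value of $x_i$, in intervals of length $N^{-1/4}$. In each block prescribe the spin sum nearest to the sum of the $x_i$. The resulting slice has $\|x_{\mathcal S}-x\|\to0$.

Fix $n$, and let $y$ be $x$ rounded to $n^{-1}\mathbb Z$. Centred at $y$, the tuples of Proposition 3.3(ii) satisfy

$$\|T\|_{op}/\sqrt N\le\sqrt v+1/(2\sqrt n)+o(1)<2.$$

There are only polynomially many orbits of $\Gamma_y$. So some deterministic cell $\mathcal D$ contains $e^{nN(s(\nu,t)-o(1))}$ of these tuples with probability at least $N^{-C_n}$. Now $P_G(\mathcal D,U_1)$ is an $O(N^{-1/2})$-Lipschitz function of $G$, and Gaussian concentration gives

$$p(\mathcal D,U_1)\ge s(\nu,t)+U_1(\alpha vt)-o_*(1).$$

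By Proposition 2.1 the same bound holds for $P_\xi(\mathcal D,U_1)$. Finally, bounding the sum over $\mathcal D$ by the sum over all $n$-tuples after applying (4.3), we get $P_\xi(\mathcal D,U_1)\le\mathcal L_N+o_*(1)$. This proves (4.4). ◇

### 4.2. A dichotomy for Gaussian cells

We show that either a cell has its annealed free energy, or two copies of it can be aligned at negligible cost. Let $v\in(0,1]$, let $V$ be concave and Lipschitz on $[0,\infty)$, and put

$$U(r)=V(\sqrt r),\qquad\mathfrak g(V)=\sup_{t>0}\big\{V(\sqrt{\alpha vt})-\alpha\psi(t-1)\big\}.$$

**Lemma 4.2:** *Given $v$, $V$ and $D>0$, there are $c,C>0$ such that the following holds for every large $n$ and all sufficiently large $N$. Let $\mathcal D$ be an $n$-cell with $\|Q-v\mathbb 1\|_{op}\le1/n$, and put $\mathfrak a=\frac1{nN}\ln|\mathcal D|+\mathfrak g(V)$.*

*(i) We have $p(\mathcal D,U)\le\mathfrak a+C/n$.*

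*(ii) If $p(\mathcal D,U)\le\mathfrak a-D$, there is a $2n$-cell $\mathcal D'\subset\mathcal D\times\mathcal D$ such that*

$$p(\mathcal D',U)\ge p(\mathcal D,U)-C/n,\qquad\|T^tT'/N\|_{HS}^2\ge cn\quad\text{for all }(T,T')\in\mathcal D'.$$

**Proof:** The matrix $\mathsf E=T(T^tT)^{-1/2}$ has orthonormal columns $e^a$, and $\|T/\sqrt{vN}-\mathsf E\|_{op}\le1/(nv)$. Set

$$w_T=\exp\Big(N\sum_aV\big(\sqrt{v/N}\,|Ge^a|\big)\Big),\qquad\tilde Z=\sum_{T\in\mathcal D}w_T .$$

Using these weights changes $p$ by $O(1/n)$, both for $\mathcal D$ and for cells in $\mathcal D\times\mathcal D$. The vectors $Ge^a$ are independent standard Gaussians, so Laplace's method gives $\frac1{nN}\ln\mathbb E\tilde Z=\mathfrak a+o(1)$. Part (i) follows from Jensen's inequality.

For (ii), fix $T\in\mathcal D$. Let $\mathbb P_T$ have density $w_T/\mathbb Ew_T$, and put $f=\mathbb E\tilde Z/\tilde Z$. The group $\Gamma_y$ permutes the columns of $G$, leaves $\tilde Z$ invariant, and acts transitively on $\mathcal D$. Hence, for every invariant function $\Xi$ of $G$,

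$$\mathbb E_T[f\,\Xi]=|\mathcal D|\,\mathbb E\big[\Xi\,w_T/\tilde Z\big]=\mathbb E\,\Xi .\tag{4.5}$$

In particular $\mathbb E_Tf=1$ and $\mathbb E_T[f\ln f]=\ln\mathbb E\tilde Z-\mathbb E\ln\tilde Z$.

Under $\mathbb P_T$ the following variables are independent:

- the Gaussian matrix $G(\mathbb 1-\mathsf E\mathsf E^t)$;
- the directions of the vectors $Ge^a$, which are uniform on the unit sphere of $\mathbb R^M$;
- their lengths, with density proportional to $u^{M-1}\exp\big(NV(u\sqrt{v/N})-u^2/2\big)$.

The first factor satisfies $\operatorname{Ent}f\le\frac12\mathbb E[f|\nabla\ln f|^2]$. So do the lengths, by the Bakry–Émery criterion, because $V$ is concave. The sphere satisfies the same inequality with an extra factor $1/(M-1)$; see [BGL]. We tensorize, use $|Ge^a|\le\|G\|_{op}$ in the angular derivatives, and apply (4.5). The result is

$$\ln\mathbb E\tilde Z-\mathbb E\ln\tilde Z\le\frac12\,\mathbb E\Big[\Big(1+\frac{\|G\|_{op}^2}{M-1}\Big)\|\nabla\ln\tilde Z\|_{HS}^2\Big].\tag{4.6}$$

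Let $\langle\cdot\rangle$ be the average with weights $w_T$. Then $\nabla\ln\tilde Z=\sqrt{vN}\,\langle X\mathsf E^t\rangle$, where the $a$-th column of $X$ is $Ge^a/|Ge^a|$ multiplied by a value of $V'$. In particular $\|\nabla\ln\tilde Z\|_{HS}^2\le CnN$ always.

Choose $\theta=\theta(\alpha)>0$ so that a standard Gaussian vector in $\mathbb R^M$ has length below $2\theta\sqrt N$ with probability at most $4^{-N}$. Outside an event of exponentially small probability, $\|G\|_{op}\le\Lambda\sqrt N$ and

$$|G(\sigma-y)|\ge2\theta\sqrt N\,|\sigma-y|\qquad\text{for every }\sigma.$$

For large $n$ this implies $|Ge^a|\ge\theta\sqrt N$ for all $T$ and $a$, and so $\|X\|_{op}\le C$. With primes denoting a second replica, we then have

$$\|\nabla\ln\tilde Z\|_{HS}^2=vN\big\langle\operatorname{tr}(X^tX'\mathsf E'^t\mathsf E)\big\rangle\le CN\sqrt n\,\big\langle\|\mathsf E^t\mathsf E'\|_{HS}\big\rangle .$$

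Under the hypothesis of (ii), the left side of (4.6) is at least $DnN/2$. Since $\|\mathsf E^t\mathsf E'\|_{HS}\le\sqrt n$, there is $c_1>0$, independent of $n$, with

$$\mathbb E\big\langle\mathbb 1_{\{\|\mathsf E^t\mathsf E'\|_{HS}\ge c_1\sqrt n\}}\big\rangle\ge c_1 .$$

The set in this indicator is a union of polynomially many orbits. One of them, $\mathcal D'$, therefore has $\langle\mathbb 1_{\mathcal D'}\rangle\ge N^{-C_n}$ with probability at least $N^{-C_n}$. By Gaussian concentration,

$$\mathbb E\ln\sum_{(T,T')\in\mathcal D'}w_Tw_{T'}\ge2\,\mathbb E\ln\tilde Z-o(N).$$

The Gram matrix of $\mathcal D'$ has norm at most $2(v+1/n)\le4$, so $\mathcal D'$ is a cell. Finally $T^tT'/N=Q^{1/2}\mathsf E^t\mathsf E'Q^{1/2}$, which gives the last assertion with $c=(c_1v/2)^2$. ◇

### 4.3. The upper bound

**Proposition 4.3:** *Let $\Psi$ be Lipschitz and $\eta>0$. Every subsequence has a further subsequence along which the following holds. There are an admissible pair $(\nu,t)$ and points $x_N\in[-1,1]^N$, with empirical laws tending to $\nu$, such that*

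$$\mathcal L_N\le s(x_N,t)+\Psi\big(|m_N(x_N)|^2+\alpha v(x_N)t,\,(x_N|h)\big)+2\eta+o(1).\tag{4.7}$$

*If $v(\nu)=0$, then $x_N\in\{-1,1\}^N$ and $t=1$. If $d=1$ and $\Psi(r,c)=\beta r/2+c$ with $\beta>0$, then $t(1-\beta v(\nu))=1$.*

**Proof:** *Step 1: a sub-Gaussian state.* Put $\mathcal Z(x)=\sum_\sigma e^{N\mathcal E(\sigma)+\eta x\cdot\sigma}$. Let $x=x_N$ maximize $\ln\mathcal Z(x)-\eta|x|^2/2$ over $\mathbb R^N$, and let $\pi$ be the Gibbs measure associated with $\mathcal Z(x)$. Stationarity says that $x$ is the barycentre of $\pi$. Comparing $x$ with $x+w/\eta$ gives

$$\pi\big(e^{w\cdot(\sigma-x)}\big)\le e^{|w|^2/(2\eta)}\qquad\text{for all }w\in\mathbb R^N.\tag{4.8}$$

By (4.8) and Markov's inequality there is $C_0=C_0(\alpha,\eta)$ such that the conditions

$$\Delta(\sigma)\le N^{-1/4},\qquad N\sum_\mu m_N^\mu(\sigma-x)^4\le C_0\tag{4.9}$$

hold with $\pi$-probability at least $\frac12$. Divide $[0,4\Lambda^2]$ into $N$ equal intervals. There is a set $\mathcal B$ with $\pi(\mathcal B)\ge1/(2N)$ on which (4.9) holds and $|m_N(\sigma-x)|^2$ stays in one interval.

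Pass to a subsequence along which this interval shrinks to a point $r$, the limits $r_0$ and $c_0$ exist, the empirical law of $x$ tends to $\nu$, and

$$s_0=\lim\Big(\frac1N\ln\mathcal Z(x)-\eta\|x\|^2\Big)-U_1(r)$$

exists. Put $v=v(\nu)$ and $U_0=U_1-U_1(r)$. Since $|(x|\sigma)|\le1$,

$$\mathcal L_N\le s_0+U_1(r)+2\eta+o(1).\tag{4.10}$$

By (4.2), every $\sigma\in\mathcal B$ has $\pi(\sigma)=e^{-N(s_0+o(1))}$. Thus $|\mathcal B|=e^{N(s_0+o(1))}$ and $s_0\ge0$. Also, on $\mathcal B$,

$$\|\sigma-x\|^2=v(x)-2(\sigma-x|x)\to v .$$

If $v=0$, it follows that $r=s_0=0$. We then replace $x$ by a point of $\mathcal B$, take $t=1$, and are done. From now on $v>0$.

By (4.3), any $k$-cell whose base satisfies $\|y-x\|\le1/k$ obeys

$$\frac1{kN}\ln\pi^{\otimes k}(\mathcal D)\ge P_\xi(\mathcal D,U_0)-s_0-\frac C{\sqrt k}-o(1).\tag{4.11}$$

*Step 2: a cell of samples.* Fix $n$ and let $y$ be $x$ rounded to $n^{-1}\mathbb Z$. Outside a set of $\pi^{\otimes n}$-measure $O(e^{-c\sqrt N})$, the following bounds hold for all $a\ne a'$, all level sets $I$ of $y$, and all $S\subset\{1,\dots,n\}$:

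$$|(\sigma^a-x|\sigma^{a'}-x)|+|(\sigma^a-x|x-y)|\le N^{-1/4},\qquad\Big|\sum_{i\in I}\Big(\prod_{a\in S}\sigma_i^a-x_i^{|S|}\Big)\Big|\le nN^{3/4}.\tag{4.12}$$

Indeed, after telescoping the product, each term is a linear form in one $\sigma^a-x$ with bounded coefficients that depend only on the other replicas. So (4.8) applies.

Since $\pi^{\otimes n}(\mathcal B^n)\ge(2N)^{-n}$, some orbit $\mathcal D$ of $\Gamma_y$ contains $e^{nN(s_0-o(1))}$ tuples of $\mathcal B^n$ that satisfy (4.12). Its Gram matrix has entries $v\delta_{aa'}+\|x-y\|^2+o(1)$. Hence $\|Q-v\mathbb 1\|_{op}\le1/n$, and $\mathcal D$ is a cell.

We next compute its size. Consider a level set $I$ with $|I|\ge N^{7/8}$; smaller ones are negligible. By (4.12), the empirical law of the words $(\sigma_i^a)_{a\le n}$, $i\in I$, is within $o(1)$ of the average over $i\in I$ of the product laws with mean $x_i$. By concavity, the entropy of this mixture is at least $n|I|^{-1}\sum_{i\in I}H_{x_i}$. By subadditivity it is at most $nH_{\bar x}$, where $\bar x$ is the mean of $x$ on $I$. As $x$ varies by at most $1/n$ on $I$, Stirling's formula gives

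$$\frac1{nN}\ln|\mathcal D|=H(\nu)+o_*(1).\tag{4.13}$$

*Step 3: the cell is annealed.* Let $V$ be any concave Lipschitz function with

$$V(\sqrt r)=0,\qquad V(u)\le U_0(u^2)\quad\text{for }0\le u\le2\Lambda,\tag{4.14}$$

and let $U=V(\sqrt{\cdot}\,)$. The tuples of $\mathcal D\cap\mathcal B^n$ belong to $\mathcal D^\flat$. So the first inequality of (2.2) gives $p(\mathcal D,U)\ge s_0-o_*(1)$. The second inequality, together with (4.11) and $\pi^{\otimes n}(\mathcal D)\le1$, gives the reverse bound. Thus

$$p(\mathcal D,U)=s_0+o_*(1).\tag{4.15}$$

We claim that

$$s_0=H(\nu)+\mathfrak g(V).\tag{4.16}$$

The inequality $\le$ follows from Lemma 4.2(i) and (4.13). Suppose that it is strict. Then Lemma 4.2(ii) provides, for all large $n$, a $2n$-cell $\mathcal D'$ with $p(\mathcal D',U)\ge s_0-o_*(1)$. By (2.2) and (4.11),

$$\pi^{\otimes2n}(\mathcal D')\ge e^{-nN\,o_*(1)}.\tag{4.17}$$

On the other hand, fix $T\in\mathcal D$ and let $\Pi$ be the orthogonal projection onto the span of its columns. If $(T,T')\in\mathcal D'$, then $cn\le4N^{-1}\sum_a|\Pi\tau'^a|^2$. Since $\|x-y\|\le1/(2n)$, for large $n$ we get

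$$\sum_a|\Pi(\sigma'^a-x)|^2\ge cnN/10 .$$

Now take $w=\sqrt{\eta/2}\,\Pi g$ in (4.8), and average over a standard Gaussian vector $g$. This gives $\pi\big(e^{\eta|\Pi(\sigma-x)|^2/4}\big)\le2^{n/2}$. By Markov's inequality,

$$\pi^{\otimes2n}(\mathcal D')\le2^{n^2/2}e^{-\eta cnN/40}.$$

As $c$ does not depend on $n$, this contradicts (4.17). So (4.16) holds.

*Step 4: identification of the pair.* The function $V_K(u)=-K|u-\sqrt r|$ satisfies (4.14) for all large $K$. Let $K\to\infty$ in (4.16). Since $s_0\ge0$, we must have $r>0$, and

$$s_0=s(\nu,t),\qquad t=r/(\alpha v).$$

With (4.10) this proves (4.7).

To prove admissibility, note that $\mathcal D$ is contained in a product of $n$ slices whose blocks are the level sets of $y$. By (4.12), their barycentres are within $o_*(1)$ of $x$ in the norm $\|\cdot\|$. By (4.15), one of these slices satisfies

$$\frac1N\,\mathbb E\ln\sum_{\sigma\in\mathcal S}e^{NV_K(|G(\sigma-y)|/N)}\ge s_0-o_*(1).$$

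The terms with $V_K\le-1$ add up to at most $(2/e)^N$. By Gaussian concentration, with probability tending to one there are at least $e^{N(s_0-o_*(1))}$ configurations in $\mathcal S$ with

$$\big||G(\sigma-y)|/N-\sqrt r\big|\le1/K .$$

Let $K$ and $n=n(K)$ tend to infinity slowly enough with $N$. We obtain slices that satisfy the hypothesis of Proposition 3.3(i). Hence $(\nu,t)$ is admissible.

Finally let $\Psi(r,c)=\beta r/2+c$. The tangent line $V(u)=\beta\sqrt r\,(u-\sqrt r)$ satisfies (4.14). By (4.16) and $s_0=s(\nu,t)$, the supremum defining $\mathfrak g(V)$ is attained at $t$. Its derivative vanishes there, which means $\beta v=1-1/t$. ◇

We can now finish the proof of Theorem 4.1. Apply Proposition 4.3 along a subsequence realizing the upper limit of the difference between the two sides of (4.1). If $v(\nu)=0$, then $(x_N,1)\in\mathcal A_N$. Otherwise, Lemma 3.1(ii) shows that $(x_N,1+\kappa(t-1))\in\mathcal A_N$ for every $\kappa\in(0,1)$ and large $N$. Letting $\kappa\uparrow1$, we see that the upper limit is at most $2\eta$. Since $\eta$ and the sequence $h(N)$ were arbitrary, the theorem follows. ◇◇

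## 5. Applications to the overlap distribution: Proofs of Theorems 1, 2 and 3

**Proof of Theorem 1:** We may assume $\epsilon<1$. If $|m|>\Lambda+2B$, all three members of (1.6) equal $-\infty$. Otherwise take $d=1$ and $h=\xi^tm$. Then $\|h\|\le\Lambda|m|$ and $(x|h)=m_N(x)\cdot m$. Put

$$\mathsf d(r,c)=\sqrt{(r-2c+|m|^2)_+},\qquad\Psi_\rho(r,c)=\frac{\beta r}2-K\big(\mathsf d(r,c)-\rho\big)_+ .$$

On the left of (4.1), $\mathsf d$ equals $|m_N(\sigma)-m|$. On the right it equals $(|m_N(x)-m|^2+\alpha v(x)t)^{1/2}$. For fixed $K$, the functions $\Psi_\rho$ form a compact family on the relevant range as $\beta$, $\rho$ and $|m|$ vary. So (4.1) holds uniformly for them.

Let $C$ bound $|\beta r|/2+\ln2$ on that range, and take $K=(2C+2)/\epsilon$. If $Z_{N,\beta,\rho}(m)>0$, then

$$-C\le N^{-1}\ln Z_{N,\beta,\rho}(m)\le\mathcal L_N(\Psi_\rho).$$

Pairs with $\mathsf d>\rho+\epsilon$ have value at most $-C-2$ in (4.1), and may be discarded. This gives the upper bound.

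If $F_{N,\beta,\rho-\epsilon}(m)$ is finite, it is at least $-C$, and

$$\mathcal L_N(\Psi_{\rho-\epsilon})\ge F_{N,\beta,\rho-\epsilon}(m)-o(1).$$

Configurations with $\mathsf d>\rho$ contribute at most $e^{-N(C+2)}$ to the sum. This gives the lower bound. ◇

**Proof of Theorem 2:** For $t=(1-\beta v)^{-1}$ we have

$$\tfrac12\beta\alpha vt-\alpha\psi(t-1)=-\tfrac\alpha2\ln(1-\beta v).$$

So the inequality $\ge$ in (1.7) is contained in Theorem 4.1.

For the converse, fix a sequence $h(N)$, and apply Proposition 4.3 with $\beta'=\beta+\eta$ in place of $\beta$. This only increases the partition function. We obtain points $x_N$ at which the functional in (1.7), evaluated at $\beta'$, bounds the left side up to $2\eta+o(1)$.

If $v=v(\nu)=0$, then $x_N$ is a configuration and lies in $\mathcal P_N$. Otherwise $(\nu,t')$ is admissible with $t'=(1-\beta'v)^{-1}$, and $(1-\beta v(x_N))^{-1}$ converges to a point of $(1,t')$. By Lemma 3.1(ii), $x_N\in\mathcal P_N$ for large $N$.

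Since $t'$ is bounded in terms of $\alpha$, the functionals at $\beta$ and $\beta'$ differ at $x_N$ by $O(\eta)+o(1)$. Letting $\eta\downarrow0$ completes the proof. ◇

**Proof of Theorem 3:** (i) Write $b=t-1\in(-1,0]$. From $H(x)\ge\epsilon$ we get $v(x)\ge v_0(\epsilon)>0$. Choose $\lambda_0\ge1$ such that $I_a(\lambda_0)\ge H_a-\epsilon/2$ for all $a$, and put $q_0=1-\epsilon/\lambda_0$. For $q\ge q_0$,

$$J_x(q)\ge H(x)-\epsilon\ge\alpha\psi(b)\ge\alpha\psi(bq).$$

For $q\le q_0$, (3.1) and (3.2) give $J_x(q)\ge v_0^2q^2/4$, while

$$\psi(bq)\le\psi(-q)\le\frac{q^2}{4(1-q_0)}.$$

Thus $\alpha_0=\min\{\frac14,\,v_0^2(1-q_0)\}$ will do.

(ii) Let $x$ attain $S_N(m)$, and let $t=e^{-2\theta/\alpha}$. Then $s(x,t)\ge S_N(m)-\theta\ge\epsilon$, so $(x,t)$ is admissible. Moreover $\sqrt{\alpha v(x)t}\le\frac12e^{-\theta/\alpha}$ and $e^{-\theta/\alpha}\ge2^{-1/\alpha}$. The claim follows from the lower bound in Theorem 1 with $\beta=0$. ◇

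# Appendix: Proof of Lemma 3.2

We follow the Hamilton–Jacobi approach of Mourrat [Mo], with the number of rows as time. Overlap concentration is obtained as in [BM].

In the planted model keep $j$ rows, and add the observation $\sqrt{\lambda N}\,e_{\sigma^*}+\zeta$, where $\zeta$ is a standard Gaussian vector. Let $Nf_N(j/N,\lambda)$ be the relative entropy of the law of these data with respect to the standard Gaussian law. Thus $\mathbb E^*\ln L_M=Nf_N(M/N,0)$.

Let $\langle\cdot\rangle$ be the posterior average, and put $R=e_\sigma\cdot e_{\sigma^*}$ and $R'=e_\sigma\cdot e_{\sigma'}$, where $\sigma'$ is a second posterior sample. By Bayes' rule, $R$ and $R'$ have the same law. By [GSV], $f_N$ is convex in $\lambda$, with $\partial_\lambda f_N=\frac12\mathbb E^*\langle R\rangle\in[0,\frac12]$. The chain rule for relative entropy gives

$$N\Big[f_N\Big(\frac{j+1}N,\lambda\Big)-f_N\Big(\frac jN,\lambda\Big)\Big]=\mathbb E^*\mathbb E_g[\Theta\ln\Theta]\in[0,\psi(b)],\qquad\Theta=\langle\ell(g\cdot e_\sigma)\rangle,\tag{A.1}$$

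where $g$ is a fresh standard Gaussian vector. After linear interpolation in the first variable, $f_N$ therefore converges along subsequences to a Lipschitz function $f$ on $[0,\alpha]\times[0,\infty)$, convex in $\lambda$.

*The initial condition.* The uniform law on $\mathcal S$ has relative entropy $o(N)$ with respect to the product of its marginals. By data processing, the same is true of the added observation. For $j=0$, the mutual information between $\sigma^*$ and this observation is therefore the sum of the single-site informations, up to $o(N)$. Hence $f(0,\cdot)=\phi_\nu$.

*Concentration of the overlap.* Let $j/N\to u$, and suppose that $f(u,\cdot)$ has derivative $q/2$ at $\lambda=\theta^2>0$. By convexity, $\mathbb E^*\langle R\rangle\to q$. Up to normalization, the added observation gives the posterior a factor $e^{N\mathcal K_\theta}$, where

$$\mathcal K_\theta(\sigma)=\theta^2(R+1)+\theta\,\zeta\cdot e_\sigma/\sqrt N .$$

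This is convex in $\theta$. So, for small $\delta$ of either sign,

$$\frac1N\ln\big\langle e^{N\delta\,\partial_\theta\mathcal K_\theta}\big\rangle\le\frac1N\ln\big\langle e^{N(\mathcal K_{\theta+\delta}-\mathcal K_\theta)}\big\rangle .$$

By Poincaré's inequality, as in (3.3), the right side converges in probability to the increment of $\theta\mapsto f(u,\theta^2)+\frac32\theta^2$. That function is differentiable at $\theta$. By Markov's inequality, $\partial_\theta\mathcal K_\theta$ thus converges in probability to a constant. It is bounded by $4\theta+|\zeta|/\sqrt N$, so its variance under $\mathbb E^*\langle\cdot\rangle$ tends to zero.

Gaussian integration by parts gives

$$\operatorname{Cov}(R,\partial_\theta\mathcal K_\theta)=2\theta\operatorname{Var}R-\theta\operatorname{Cov}(R,R')\ge\theta\operatorname{Var}R .$$

Hence $R$ and $R'$ converge to $q$ in probability.

*The equation.* It follows that $\Theta$ converges in law to

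$$\Theta_0=\mathbb E_{g_2}\,\ell\big(\sqrt q\,g_1+\sqrt{1-q}\,g_2\big),$$

where $g_1,g_2$ are independent standard Gaussians. For bounded continuous truncations of $\ell$ this is the method of moments, and the truncation error is uniformly small in $L^1$.

Since $\ell\in L^p$ for some $p>1$, the variables $\Theta\ln\Theta$ are uniformly integrable. As a function of $g_1$, $\Theta_0$ is the density of $\mathcal N(0,1+bq)$ with respect to $\mathcal N(0,1)$. So (A.1) tends to $\psi(bq)$. By Fubini's theorem and dominated convergence,

$$\partial_uf=\mathsf H(\partial_\lambda f)\quad\text{almost everywhere},\qquad\mathsf H(p)=\psi(2bp).\tag{A.2}$$

The function $\mathsf H$ is smooth, convex and nondecreasing on $[0,\frac12]$.

*Uniqueness.* Consider

$$\hat f(u,\lambda)=\max_{q\in[0,1]}\{\lambda q/2+u\psi(bq)-J_\nu(q)\}.$$

This function is Lipschitz, and convex in $\lambda$ with slopes in $[0,\frac12]$. It solves (A.2) wherever it is differentiable. By (3.1) and convex duality, $\hat f(0,\cdot)=\phi_\nu$.

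Let $w=|f-\hat f|$. Almost everywhere,

$$\partial_uw=\mathsf c\,\partial_\lambda w,\qquad\mathsf c=\int_0^1\mathsf H'\big(z\,\partial_\lambda f+(1-z)\,\partial_\lambda\hat f\big)\,dz .$$

The coefficient $\mathsf c$ is bounded, nonnegative and nondecreasing in $\lambda$. Integrate by parts in $\lambda$, and drop the boundary term and the term with $d\mathsf c$, both of which are nonpositive. This gives

$$\frac d{du}\int_0^\infty we^{-\lambda}\,d\lambda\le\|\mathsf c\|_\infty\int_0^\infty we^{-\lambda}\,d\lambda .$$

By Gronwall's lemma, $w=0$. Every subsequential limit therefore equals $\hat f$, and evaluating at $(\alpha,0)$ proves the lemma. ◇

## References

[A+] A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, J.-C. Mourrat, Free energy of the Hopfield model, arXiv:2611.03306.

[AGS] D. Amit, H. Gutfreund, H. Sompolinsky, Statistical mechanics of neural networks near saturation, Ann. Phys. 173 (1987).

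[B+] J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová, Optimal errors and phase transitions in high-dimensional generalized linear models, PNAS 116 (2019).

[BD] A. Barra, F. Durante, Existence of the thermodynamic limit for the Hopfield model, arXiv:2610.41938.

[BG1] A. Bovier, V. Gayrard, The retrieval phase of the Hopfield model: a rigorous analysis of the overlap distribution, arXiv:cond-mat/9507111.

[BG2] A. Bovier, V. Gayrard, An almost sure large deviation principle for the Hopfield model, Ann. Probab. 24 (1996).

[BG3] A. Bovier, V. Gayrard, Hopfield models as generalized random mean field models, arXiv:cond-mat/9607103.

[BGL] D. Bakry, I. Gentil, M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer (2014).

[BLM] S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford University Press (2013).

[BM] J. Barbier, N. Macris, The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference, Probab. Theory Relat. Fields 174 (2019).

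[CCM] F. Camilli, P. Contucci, E. Mingione, The solution of the Hopfield model with Gaussian patterns, arXiv:2610.32618.

[Cha] S. Chatterjee, A generalization of the Lindeberg principle, Ann. Probab. 34 (2006).

[Che] W.-K. Chen, Phase transition in the spiked random tensor with Rademacher prior, Ann. Statist. 47 (2019).

[CKPZ] A. Coja-Oghlan, F. Krzakala, W. Perkins, L. Zdeborová, Information-theoretic thresholds from the cavity method, Adv. Math. 333 (2018).

[Co] F. Comets, Large deviation estimates for a conditional probability distribution. Applications to random interaction Gibbs measures, Probab. Theory Relat. Fields 80 (1989).

[CP] W.-K. Chen, D. Panchenko, On the TAP free energy in the mixed $p$-spin models, Commun. Math. Phys. 362 (2018).

[CPS] W.-K. Chen, D. Panchenko, E. Subag, Generalized TAP free energy, Comm. Pure Appl. Math. 76 (2023).

[E] R. Eldan, Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation, Probab. Theory Relat. Fields 176 (2020).

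[GSV] D. Guo, S. Shamai, S. Verdú, Mutual information and minimum mean-square error in Gaussian channels, IEEE Trans. Inf. Theory 51 (2005).

[Ho] J. Hopfield, Neural networks and physical systems with emergent collective computational abilities, PNAS 79 (1982).

[Me] M. Mézard, Mean-field message-passing equations in the Hopfield model and its generalizations, arXiv:1608.01558.

[Mi] L. Miolane, Fundamental limits of low-rank matrix estimation: the non-symmetric case, arXiv:1702.00473.

[Mo] J.-C. Mourrat, Hamilton–Jacobi equations for finite-rank matrix inference, Ann. Appl. Probab. 30 (2020).

[NT] K. Nakanishi, H. Takayama, Mean-field theory for a spin-glass model of neural networks: TAP free energy and the paramagnetic to spin-glass transition, J. Phys. A 30 (1997).

[P] T. Plefka, Convergence condition of the TAP equation for the infinite-ranged Ising spin glass model, J. Phys. A 15 (1982).

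[S] E. Subag, Free energy landscapes in spherical spin glasses, Duke Math. J. 173 (2024).

[T] M. Talagrand, Rigorous results for the Hopfield model with many patterns, Probab. Theory Relat. Fields 110 (1998).

[TAP] D. Thouless, P. Anderson, R. Palmer, Solution of 'Solvable model of a spin glass', Phil. Mag. 35 (1977).
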